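\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\up}{{\uparrow}}
\newcommand{\otG}{\leftarrow_{\mathrm G}}
\newcommand{\adj}{\mathbin{\&}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{The expressive power of continuous extended multi-adjoint logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sets of stable models of finite extended multi-adjoint logic programs with continuous operators. Truth values range over a non-trivial compact convex sublattice of $\R^d$, and a symbol may occur both positively and negatively in a body. These sets are exactly the $G_\delta$ sets whose points are minimal in their closure, and neither constraints nor auxiliary symbols are needed to obtain them. On the unit interval, \L ukasiewicz programs with rational constants yield exactly the rational semilinear sets with the same minimality property, while continuous programs with two auxiliary symbols represent one-to-one exactly the Borel sets. In particular, constraints can be removed by means of continuous operators, which solves a problem of Cornejo, Lobo and Medina. However, the existence theorem that motivated their problem is false. Indeed, for one fixed computable Lipschitz aggregator, the existence of stable models of three-rule programs with rational weights is $\Sigma^1_1$-complete.
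\end{abstract}

\end{frontmatter}

\section{Introduction}

Multi-adjoint logic programming, due to Medina, Ojeda-Aciego and Vojt\'a\v{s}~\cite{MOV}, combines weighted rules, several implications and arbitrary monotonic aggregators over a lattice of truth values. Cornejo, Lobo and Medina added a negation, obtaining multi-adjoint normal logic programs (MANLPs)~\cite{CLM18}. Later they added constraints and aggregators with order-reversing arguments, obtaining extended multi-adjoint logic programs (EMALPs)~\cite{CLM20}. In both frameworks a program describes the solutions of a problem through its stable models. Hence, the basic question about these languages is which sets of solutions they can describe.

Continuous operators have a central place in this theory. Madrid and Ojeda-Aciego~\cite{MO} used them to obtain stable models of normal residuated programs. A theorem of~\cite{CLM18} asserts that every continuous MANLP on a convex compact carrier has a stable model, and~\cite{CLM20} transfers this assertion to constraint-free EMALPs. The procedure for removing constraints in~\cite{CLM20}, like the earlier one of Janssen et al.~\cite{JSVD}, uses discontinuous mappings. For that reason,~\cite{CLM20} ends by asking for a continuous procedure, with the aim of applying the existence theorem to programs with constraints.

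In the two-valued case, expressive power is well understood. Finite programs yield the antichains of interpretations (see~\cite{MTT} for default logic), and Ferry~\cite{Ferry} described topologically the stable model classes of infinite propositional programs. Marek and Remmel~\cite{MR} treat the Gelfond--Lifschitz operators of infinite programs as the antitone operators with a one-sided continuity property. Marek, Nerode and Remmel~\cite{MNR} showed that the stable models of predicate programs encode the branches of computable trees. In the fuzzy case, research has addressed complexity and translations~\cite{AP,BSVD,JSVD} and, more recently, approximation fixpoint theory~\cite{KHS,KSHS}. We know of no earlier exact description of the sets of stable models of continuous programs.

This paper gives such a description. The underlying idea is that one continuous recursive rule can do the work of countably many rules with sharp thresholds. As a consequence, finite fuzzy programs satisfy counterparts of the results in~\cite{Ferry,MNR,MR} on infinite classical programs. Call a set a \emph{firm antichain} if each of its points is minimal in its closure. On $[0,1]$, allowing a symbol to occur with both signs in a body, we obtain the following classification.

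\begin{center}\small
\begin{tabular}{lll}
\hline
Programs & Sets described & Theorem\\
\hline
continuous & firm $G_\delta$ antichains & \ref{th:main}\\
\L ukasiewicz, rational constants & firm rational semilinear antichains & \ref{th:luk}\\
continuous, auxiliary symbols & analytic sets (Borel, if one-to-one) & \ref{th:borel}\\
continuous, constraint-free, & non-empty compact antichains & \ref{th:compact}\\
\quad only order-reversing arguments & &\\
\hline
\end{tabular}
\end{center}

The first row holds on every non-trivial compact convex sublattice of $\R^d$. The first three rows are the same with and without constraints, so the continuous procedure requested in~\cite{CLM20} exists. On the other hand, the empty set belongs to these three classes, and therefore the existence theorems of~\cite{CLM18,CLM20} fail as stated. We also prove that no arithmetical criterion characterizes existence, even for three rules built from one fixed computable aggregator.

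The paper is organized as follows. Section~\ref{sec:pre} fixes the framework. Section~\ref{sec:cont} characterizes the stable models of continuous programs, and Section~\ref{sec:luk} those of \L ukasiewicz programs. Translations are studied in Section~\ref{sec:trans} and the existence of stable models in Section~\ref{sec:exist}. Section~\ref{sec:concl} contains conclusions and open questions.

\section{Extended multi-adjoint logic programming}\label{sec:pre}

Throughout the paper, $K\subseteq\R^d$ is a compact convex set with at least two elements, closed under the componentwise minimum $\wedge$ and maximum $\vee$. Examples are $[0,1]$, its finite powers and the lattice of subintervals $\{(a,b)\mid 0\le a\le b\le 1\}$. After a translation and a change of scale, we assume that $K\subseteq[0,1]^d$ and that its bottom element is $0$. The top element of $K$, and of each power $K^n$, is denoted as $\top$. Infima of non-empty subsets are computed componentwise, and $\inf\varnothing=\top$.

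We write $\|\cdot\|$ for the maximum norm, $x^+$ for $x\vee 0$, $\overline{S}$ for the closure of $S$, and $\up S$ for the set of points above some point of $S$. A $G_\delta$ set is a countable intersection of open sets. A vector-valued mapping is \emph{lower semicontinuous} (lsc) if $\{y\mid f(y)\le t\}$ is closed for each of its real coordinates $f$ and each $t\in\R$.

An \emph{adjoint pair} $(\adj,\leftarrow)$ consists of an order-preserving conjunctor with identity $\top$ and an implication such that $x\le(z\leftarrow y)$ if and only if $x\adj y\le z$. The G\"odel pair $(\wedge,\otG)$ is available on every $K$. An \emph{extended aggregator} $@[x_1,\dots,x_k;y_1,\dots,y_m]$ is an operation on $K$ which is order-preserving before the semicolon and order-reversing after it.

\begin{definition}[\cite{CLM20}]
An \emph{EMALP} $\P$ is a finite set of rules
\[\langle l\leftarrow @[q_1,\dots,q_k;q'_1,\dots,q'_m];\vartheta\rangle\]
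where $\leftarrow$ belongs to an adjoint pair, $@$ is an extended aggregator applied to propositional symbols, and $\vartheta\in K$. The head $l$ is a symbol or an element of $K$. In the second case $\vartheta=\top$ and the rule is a \emph{constraint}. We say that $\P$ is \emph{continuous} if all its conjunctors and aggregators are continuous.
\end{definition}

As is usual in fuzzy answer set programming~\cite{AP,KHS}, we allow a symbol to occur on both sides of a semicolon. This is excluded in~\cite{CLM18,CLM20}, and we call a program \emph{separated} if it does not happen. The separated case is treated in Proposition~\ref{prop:sep} and in Sections~\ref{sec:trans} and~\ref{sec:exist}.

A \emph{MANLP} is a constraint-free program whose bodies are order-preserving aggregators applied to symbols and negated symbols. If $K$ has a continuous involutive negation $\neg$, every continuous constraint-free EMALP is a continuous MANLP, since $@[x;y]=@'[x,\neg y]$ for $@'[x,z]=@[x;\neg z]$. On $[0,1]$ we always take $\neg x=1-x$.

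If $p_1,\dots,p_n$ are the symbols of $\P$, an interpretation is a point of $K^n$, and each body can be regarded as a mapping $@[x;y]$ on $K^n\times K^n$. We put $x(p_i)=x_i$, and $x(c)=c$ for $c\in K$.

\begin{definition}[\cite{CLM20}]
The \emph{reduct} $\P_y$ is obtained by evaluating all order-reversing arguments at $y\in K^n$. Thus, $x$ is a \emph{model} of $\P_y$ if $\vartheta\adj @[x;y]\le x(l)$ for every rule. The interpretation $y$ is a \emph{stable model} of $\P$ if it is the least model of $\P_y$. The set of stable models is denoted as $\SM(\P)$.
\end{definition}

By the Knaster--Tarski theorem, the rules of $\P_y$ which are not constraints have a least model $R_\P(y)$. If $y$ is a model of $\P_y$, then $R_\P(y)\le y$, and so $R_\P(y)$ satisfies the constraints of $\P_y$ too. Therefore, $y$ is stable if and only if it is a minimal model of $\P_y$, and if and only if $R_\P(y)=y$ and $y$ satisfies the constraints. The mapping $R_\P$ is order-reversing, so $\SM(\P)$ is an antichain.

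\section{Characterizing the stable models of continuous programs}\label{sec:cont}

First of all, we show that the continuity of $\P$ is not inherited by $R_\P$. Let $x\oplus y=\min\{1,x+y\}$ and $x\otimes y=\max\{0,x+y-1\}$. We use the saturating effect of recursion through $\oplus$, which is well known~\cite{AP,BSVD}.

\begin{example}\label{ex:none}
Consider the separated continuous MANLP on $[0,1]$ with rules
\[\langle p\otG p\oplus q;1\rangle\qquad\langle q\otG\neg p;1\rangle\]
The least model of its reduct with respect to $y$ gives $q$ the value $1-y(p)$. Hence, it gives $p$ the value $1$ if $y(p)<1$, and the value $0$ if $y(p)=1$. There is no stable model.

This contradicts the existence theorem of~\cite{CLM18}, as stated in~\cite[Section~2]{CLM20}, and its extension in~\cite[Section~5]{CLM20}. It does not affect~\cite{MO}, where bodies are built from t-norms.\qed
\end{example}

The next notion will describe what continuity does guarantee.

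\begin{definition}
A set $S\subseteq K^n$ is a \emph{firm antichain} if $c\le s$ implies $c=s$, for all $c\in\overline S$ and $s\in S$.
\end{definition}

\begin{proposition}\label{prop:nec}
If $\P$ is a continuous EMALP, then $R_\P$ is lsc and $\SM(\P)$ is a firm $G_\delta$ antichain.
\end{proposition}
\begin{proof}
The set $W=\{(x,y)\mid x\text{ is a model of }\P_y\}$ is compact. Moreover, $(x,y)\in W$ and $y\le y'$ imply $(x,y')\in W$. The sets $Z=\{y\mid(y,y)\in W\}$ and
\[F_k=\{y\mid (x,y)\in W\text{ for some }x\le y\text{ with }\|y-x\|\ge 1/k\}\]
are compact, and $\SM(\P)=Z\setminus\bigcup_{k\ge1}F_k$. Thus, $\SM(\P)$ is a $G_\delta$ set whose closure is contained in $Z$. If $c\in Z$ lies below a stable model $s$, then $(c,s)\in W$, and so $c=s$.

Now, let $W$ be defined from the constraint-free part of $\P$. For each real coordinate $j$, the set $\{y\mid R_\P(y)_j\le t\}$ is the projection of the compact set $\{(x,y)\in W\mid x_j\le t\}$. Hence, $R_\P$ is lsc.\qed
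\end{proof}

\begin{remark}\label{rem:heads}
The first paragraph of the proof also applies to \emph{programs with compound heads}. In these, a head is a continuous order-preserving expression such as $p\oplus q$ or $p\vee q$, and $y$ is stable if it is a minimal model of $\P_y$.
\end{remark}

For the converse, we compress countably many requirements of the form ``if $y\in O_k$, then $r_k\le x$'' into one continuous rule. Notice that every open down-set $O$ of $K^m$ is of the form $\{y\mid h(y)>0\}$, where $h\colon K^m\to[0,1]$ is order-reversing and $1$-Lipschitz. It suffices to take $h(y)=\min_{z\in K^m\setminus O}\|(z-y)^+\|$, or $h=1$ if $O=K^m$.

\begin{lemma}\label{lem:compress}
For $k\ge1$, let $r_k\in K$ and let $h_k\colon K^m\to[0,1]$ be order-reversing and $1$-Lipschitz. Then
\[@[x;y]=x+\sum_{k\ge1}2^{-k}h_k(y)\big((x\vee r_k)-x\big)\]
is a Lipschitz extended aggregator $K\times K^m\to K$. Moreover, $@[x;y]\le x$ if and only if $r_k\le x$ for all $k$ with $h_k(y)>0$.
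\end{lemma}
\begin{proof}
The value $@[x;y]$ is a convex combination of $x$ and the points $x\vee r_k$, with coefficients independent of $x$. Hence, it belongs to $K$, and it is order-preserving and $1$-Lipschitz in $x$. The vectors $(x\vee r_k)-x$ are non-negative and have norm at most $1$, so $@$ is order-reversing and $1$-Lipschitz in $y$. Finally, $@[x;y]\le x$ holds exactly when every term of the series vanishes.\qed
\end{proof}

\begin{proposition}\label{prop:oper}
For every order-reversing lsc mapping $\rho\colon K^m\to K$ there is a Lipschitz extended aggregator $@_\rho$ such that
\[@_\rho[x;y]\le x\quad\text{if and only if}\quad\rho(y)\le x\]
Consequently, the mappings $R_\P$ of continuous EMALPs with $n$ symbols are exactly the order-reversing lsc mappings $K^n\to K^n$.
\end{proposition}
\begin{proof}
For each $j\in\{1,\dots,d\}$ and each rational $t\le\top_j$, consider the element $r_{j,t}=\inf\{x\in K\mid t\le x_j\}$ and the open down-set $O_{j,t}=\{y\mid t<\rho(y)_j\}$. Observe that $r_{j,t}\le x$ if and only if $t\le x_j$. Applying Lemma~\ref{lem:compress} to this countable family, $@[x;y]\le x$ holds if and only if $t\le x_j$ for all $j$ and all rationals $t<\rho(y)_j$, that is, $\rho(y)\le x$.

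Given an order-reversing lsc mapping $R=(R_1,\dots,R_n)$, the program $\P$ with rules
\begin{equation}\label{eq:normal}
\langle p_i\otG @_{R_i}[p_i;p_1,\dots,p_n];\top\rangle\qquad i\in\{1,\dots,n\}
\end{equation}
satisfies $R_\P=R$. The converse is given by Proposition~\ref{prop:nec}.\qed
\end{proof}

It remains to build such mappings with prescribed fix-points. Two elementary constructions will be used several times.

\begin{lemma}\label{lem:env}
Let $C$ be a compact metric space.
\begin{enumerate}
\item[(1)] For each $G_\delta$ set $G\subseteq C$ there is an lsc mapping $\lambda\colon C\to[0,1]$ with $\lambda^{-1}(1)=G$.
\item[(2)] If $\pi\colon C\to K^m$ is continuous and $v\colon C\to K^n$ is lsc, then the mapping $y\mapsto\inf\{v(c)\mid\pi(c)\le y\}$ is order-reversing and lsc.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $C\setminus G=\bigcup_{k\ge1}F_k$ with each $F_k$ closed. Put $\lambda=1$ on $G$, and otherwise $\lambda(c)=1-2^{-k}$ for the least $k$ with $c\in F_k$. For $t<1$, the set $\{c\mid\lambda(c)\le t\}$ is a finite union of sets $F_k$.

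(2) The mapping is clearly order-reversing. An lsc function attains its infimum on a non-empty compact set. Hence, for $t<\top_j$, the $j$-th real coordinate of the mapping is at most $t$ exactly on the compact set $\up\pi(\{c\mid v(c)_j\le t\})$.\qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For $n\ge1$ and $S\subseteq K^n$, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $S=\SM(\P)$ for a continuous EMALP $\P$.
\item[(2)] $S=\SM(\P)$ for a constraint-free EMALP $\P$ consisting of $n$ rules with G\"odel implication and Lipschitz bodies.
\item[(3)] $S$ is a firm $G_\delta$ antichain.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Proposition~\ref{prop:nec}. Assume (3). By Equation~\eqref{eq:normal}, it suffices to find an order-reversing lsc mapping $R$ whose set of fix-points is $S$.

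If $0\in\overline S$, then firmness gives $S=\{0\}$, and we take $R=0$. Otherwise, let $C=\overline S\cup\{\top\}$. Then $0\notin C$, and every point of $S$ is minimal in $C$. Let $\lambda\colon C\to[0,1]$ be lsc with $\lambda^{-1}(1)=S$. The mapping $c\mapsto\lambda(c)c$ is lsc because $c\ge0$, and it takes values in $K^n$ by convexity. By Lemma~\ref{lem:env},
\[R(y)=\inf\{\lambda(c)c\mid c\in C,\ c\le y\}\]
is order-reversing and lsc.

If $s\in S$, then $s$ is the only point of $C$ below $s$, and so $R(s)=s$. Conversely, suppose that $R(y)=y$. Some $c\in C$ lies below $y$, since otherwise $y=R(y)=\top\in C$. Then
\[y=R(y)\le\lambda(c)c\le c\le y\]
Thus, $y=c=\lambda(c)c$. As $c\neq0$, we obtain $\lambda(c)=1$, that is, $y\in S$.\qed
\end{proof}

The next example shows that neither condition in (3) implies the other one for antichains.

\begin{example}\label{ex:sets}
On $K=[0,1]$, consider the antichains
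\begin{align*}
S_1&=\{(t,1-t)\mid 0\le t<1/2\} & S_2&=S_1\cup\{(1,1/2)\}\\
S_3&=\{(t,1-t)\mid t\in[0,1]\setminus\Q\} & S_4&=\{(t,1-t)\mid t\in[0,1]\cap\Q\}
\end{align*}
Both $S_1$ and $S_3$ are sets of stable models of continuous MANLPs with two rules. The set $S_2$ is $G_\delta$ but not firm, since its closure contains $(1/2,1/2)$. The set $S_4$ is firm but, by Baire's theorem, not $G_\delta$. Hence, no continuous EMALP has $S_2$ or $S_4$ as its set of stable models.

With discontinuous aggregators, every non-empty antichain $S$ occurs: take as bodies the components of $y\mapsto\inf\{s\in S\mid s\le y\}$.\qed
\end{example}

On the unit interval, the stricter syntax of~\cite{CLM18,CLM20} can be respected at the cost of one symbol which is true in every stable model.

\begin{proposition}\label{prop:sep}
A set $S\subseteq[0,1]^n$ is a firm $G_\delta$ antichain if and only if $S\times\{1\}=\SM(\P)$ for a separated continuous MANLP $\P$.
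\end{proposition}
\begin{proof}
If such a program exists, apply Proposition~\ref{prop:nec}. For the converse, the case $S=\{0\}$ is obtained with constant bodies, so we take $C$ and $\lambda$ as in the previous proof. Let $y_{-i}$ be $y$ without its $i$-th coordinate. By Lemma~\ref{lem:env},
\[\zeta(y)=\inf\{\lambda(c)\mid c\in C,\ c\le y\},\qquad \rho_i(y_{-i})=\inf\{c_i\mid c\in C,\ c_{-i}\le y_{-i}\}\]
are order-reversing and lsc. Let $\P$ consist of the rules
\[\langle z\otG @_\zeta[z;p_1,\dots,p_n];1\rangle\qquad\langle p_i\otG z\cdot @_{\rho_i}[p_i;p_{-i}];1\rangle\]
for $i\in\{1,\dots,n\}$. In the least model of the reduct with respect to $(y,w)$, the value of $z$ is $\zeta(y)$. The number $\zeta(y)\rho_i(y_{-i})$ satisfies the rule for $p_i$, by monotonicity. Hence, it bounds the value of $p_i$ from above, and it equals that value when $\zeta(y)=1$.

If $s\in S$, minimality in $C$ gives $\zeta(s)=1$ and $\rho_i(s_{-i})=s_i$, so $(s,1)$ is stable. Conversely, let $(y,w)$ be stable. If no point of $C$ lay below $y$, we would have $\zeta(y)=1$ and $\rho_i(y_{-i})=y_i<1$ for some $i$, and a point attaining this infimum would lie below $y$. Thus, there is $c\in C$ with $c\le y$, and then $y\le\lambda(c)c\le c\le y$. As before, $y\in S$, and so $w=\zeta(y)=1$.\qed
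\end{proof}

\section{Characterizing the stable models of \L ukasiewicz programs}\label{sec:luk}

The aggregators in Theorem~\ref{th:main} are tailored to the set $S$. In this section $K=[0,1]$, and we prove an analogous result for a fixed set of usual connectives.

\begin{definition}
A \emph{\L ukasiewicz program} is an EMALP with G\"odel or \L ukasiewicz adjoint pairs, and with rational weights and constraint heads, whose bodies are built from symbols, negated symbols and rational constants by means of $\otimes,\oplus,\wedge,\vee$. A set is \emph{rational semilinear} if it is a finite Boolean combination of half-spaces with rational coefficients.
\end{definition}

Infinite sums and multiplication by scalars are no longer available, and all slopes must be integers. We say that $f\colon\R^n\to\R$ is \emph{basic} if it is obtained by finitely many minima and maxima from mappings $y\mapsto r-a\cdot y$, with $r\in\Q$ and $a\in\N^n$, where $0\in\N$. We write $f^\#=\max\{0,\min\{1,f\}\}$. The following result replaces Lemma~\ref{lem:compress}.

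\begin{lemma}\label{lem:guard}
Let $f$ be basic, $D$ a finite union of rational polytopes and $i\in\{1,\dots,n\}$. There is a \L ukasiewicz rule $\gamma_i(D,f)$ with head $p_i$ whose reduct with respect to $y$ is satisfied by $x$ if and only if $y\in\up D$ or $f^\#(y)\le x_i$.
\end{lemma}
\begin{proof}
First, $f^\#$ is given on $[0,1]^n$ by a body containing only negated symbols and constants. Since truncation commutes with minima and maxima, it suffices to consider $f(y)=r'+\sum_j a_j(1-y_j)$. This case follows by induction on $\sum_j a_j$ from the standard identity~\cite[Chapter~3]{CDM}
\[(g+u)^\#=(g^\#\oplus u)\otimes(g+1)^\#\qquad(g\in\R,\ u\in[0,1])\]

For a non-empty rational polytope $Q$, the polyhedron $Q+\R^n_{\ge0}$ is defined by finitely many inequalities $a_k\cdot y\ge r_k$, with $a_k\in\N^n$ and $r_k\in\Q$. Let $h$ be the minimum of the mappings $\max_k(r_k-a_k\cdot y)$ over the polytopes of $D$, or $h=1$ if $D=\varnothing$. Then $h$ is basic, and $h(y)>0$ if and only if $y\notin\up D$. We take the rule
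\[\langle p_i\otG(p_i\oplus h^\#)\wedge f^\#;1\rangle\]
Its reduct is violated by $x$ exactly when $h(y)>0$ and $x_i<f^\#(y)$.\qed
\end{proof}

\begin{theorem}\label{th:luk}
For $n\ge1$ and $S\subseteq[0,1]^n$, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $S=\SM(\P)$ for a \L ukasiewicz program $\P$.
\item[(2)] $S=\SM(\P)$ for a constraint-free \L ukasiewicz program $\P$.
\item[(3)] $S$ is a firm rational semilinear antichain.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1). Assume (1). Then $S$ is firm by Proposition~\ref{prop:nec}, and the set $W$ in its proof is rational semilinear. Since $S$ is obtained from $W$ and linear inequalities by projections and Boolean operations, Fourier--Motzkin elimination gives (3).

Assume (3). The case $S=\{0\}$ is trivial. Otherwise, $C=\overline S\cup\{\top\}$ does not contain $0$, and the points of $S$ are minimal in $C$. Choose a finite arrangement of rational hyperplanes, including $y_j=0$ and $y_j=1$ for all $j$, such that $S$ is a union of its relatively open cells. The closure of a cell in the cube is a rational polytope whose faces are closures of cells. In particular, $C$ is a union of cells.

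Fix a cell $\sigma\subseteq S$ with affine hull $A$. We say that a cell $\tau\subseteq C$ is \emph{adjacent} if $\sigma\subseteq\overline\tau$. Let $D_\sigma$ be the union of the non-adjacent cells of $C$. It contains the closure of each of its cells, so it is a finite union of rational polytopes. It is disjoint from $\sigma$, and hence $\sigma\cap\up D_\sigma=\varnothing$ by minimality. We will construct basic mappings $f_{\sigma,1},\dots,f_{\sigma,n}$ such that
\begin{equation}\label{eq:local}
f_{\sigma,i}(c)=c_i\ \text{ for }c\in\sigma,\qquad f_{\sigma,i}(c)<c_i\ \text{ for }c\in C\setminus(D_\sigma\cup\sigma)
\end{equation}

Since $\sigma$ is a relatively open antichain, the direction space of $A$ contains no non-zero non-negative vector. By Stiemke's theorem of the alternative~\cite{Sch}, it is orthogonal to a vector $w$ with strictly positive coordinates. As $A$ is rational, we can take $w$ with integer coordinates. Let $b\in\Q$ be the constant value of $w\cdot y$ on $A$. Next, describe the polyhedron $A-\R^n_{\ge0}$ by inequalities $a_k\cdot y\le r_k$, with $a_k\in\N^n$ and $r_k\in\Q$, and put
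\[\delta(y)=\max\{0,\max_k(a_k\cdot y-r_k)\}\]
Thus, $\delta(y)=0$ if and only if $y$ lies below a point of $A$.

We claim that, if $\tau$ is adjacent, $c\in\overline\tau$ and $\delta(c)=0$, then $c\in\overline\sigma$. Indeed, let $c\le a\in A$ and $s\in\sigma$. For small $\varepsilon>0$, the point $s+\varepsilon(c-s)\in\overline\tau\subseteq C$ lies below $s+\varepsilon(a-s)\in\sigma$. By minimality, these points coincide. Hence, $c=a\in A\cap\overline\tau$, and $A\cap\overline\tau=\overline\sigma$ because $\overline\sigma$ is a face of $\overline\tau$.

It follows that there is $N\in\N$ such that $b-w\cdot c\le N\delta(c)$ on the closures of all adjacent cells. To see this, divide these closures into finitely many polytopes on which $\delta$ is affine. The inequality only needs to be checked at their vertices, and its left-hand side vanishes wherever $\delta$ does, by the claim. Now, define
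\[f_{\sigma,i}(y)=y_i+b-w\cdot y-(N+1)\delta(y)\]
This mapping is basic because $w_i\ge1$, and it equals $y_i$ on $\sigma$. A point $c\in C\setminus(D_\sigma\cup\sigma)$ belongs to an adjacent cell different from $\sigma$, so $c\notin\overline\sigma$ and $\delta(c)>0$. Therefore, $f_{\sigma,i}(c)\le c_i-\delta(c)<c_i$, which proves~\eqref{eq:local}.

Let $\P$ consist of the rules $\gamma_i(C,1)$ and $\gamma_i(D_\sigma,f_{\sigma,i})$, for all $i$ and all cells $\sigma\subseteq S$. If $y\notin\up C$, then $R_\P(y)=\top\ne y$. For $c\in C$ we have
\[R_\P(c)_i=\max\big(\{0\}\cup\{f^\#_{\sigma,i}(c)\mid\sigma\subseteq S,\ c\notin\up D_\sigma\}\big)\]
By~\eqref{eq:local}, $R_\P(c)\le c$, with equality if $c\in S$. If $c\notin S$, the inequality is strict in every coordinate with $c_i>0$, and such a coordinate exists. Finally, if $R_\P(y)=y$ and $c\le y$ with $c\in C$, then $y\le R_\P(c)\le c\le y$, and so $y=c\in S$. We conclude that $\SM(\P)=S$.\qed
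\end{proof}

\begin{example}
The set $S_1$ of Example~\ref{ex:sets} is described by the rules
\[\langle q\otG\neg p;1\rangle\qquad\langle p\otG(p\oplus(\neg p\otimes 0.5))\wedge\neg q;1\rangle\]
The first rule forces $y(q)=1-y(p)$. In the least model of the reduct, the second one gives $p$ the value $1-y(q)$ if $y(p)<1/2$, and the value $0$ otherwise.\qed
\end{example}

\section{Translating EMALPs into continuous constraint-free programs}\label{sec:trans}

The previous characterizations answer the question posed in~\cite{CLM20}, without new symbols.

\begin{corollary}\label{cor:free}
Every continuous EMALP has the same stable models as a continuous constraint-free EMALP on the same symbols. Every \L ukasiewicz program has the same stable models as a constraint-free \L ukasiewicz program on the same symbols.
\end{corollary}

By Remark~\ref{rem:heads}, compound heads can be removed at the same time. In the \L ukasiewicz case they must be built from $\otimes,\oplus,\wedge,\vee$, so that $W$ remains rational semilinear. Unlike the shift of Alviano and Pe\~naloza~\cite{AP}, this needs no assumption on head cycles, although we claim no polynomial bound on the size of the result.

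These translations depend on the whole program, and their output need not be separated. With two new symbols $u,w$, constraints can also be replaced one at a time. We adapt the odd loop used in~\cite{CLM20,JSVD}, with saturation in place of the discontinuous tests.

\begin{proposition}
Let $\P$ be a continuous EMALP. Let $\P'$ be obtained by adding $\langle w\otG u;\top\rangle$ and replacing each constraint $\langle c\leftarrow\mathcal B;\top\rangle$ by
\[\big\langle u\otG u+\|(\mathcal B-c)^+\|\,\|\top-w\|\,(\top-u);\top\big\rangle\]
where $w$ is an order-reversing argument. Then $\P'$ is continuous and constraint-free, it is separated if $\P$ is, and $\SM(\P')=\SM(\P)\times\{(0,0)\}$.
\end{proposition}
\begin{proof}
The new body is a convex combination of $u$ and $\top$, in which the coefficient of $\top$ increases with $\mathcal B$ and decreases with $w$. Hence, it is a continuous extended aggregator.

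The rules for the original symbols do not involve $u,w$. Thus, a stable model $(y,u,w)$ must satisfy $R_\P(y)=y$ and $w=u$. Under these conditions, the least value of $u$ in the reduct is $\top$ if $y$ violates a constraint and $w\ne\top$, and it is $0$ otherwise. This value equals $w$ exactly when $y$ violates no constraint and $w=0$.\qed
\end{proof}

Next, we determine everything that can be achieved with auxiliary symbols on $[0,1]$. Recall that a set is \emph{analytic} if it is a continuous image of a Borel subset of a Polish space.

\begin{definition}
A program $\P$ \emph{defines} $A\subseteq[0,1]^n$ if $A$ is the set of restrictions of its stable models to $p_1,\dots,p_n$. It defines $A$ \emph{faithfully} if, in addition, different stable models have different restrictions. The remaining symbols of $\P$ are called \emph{auxiliary}.
\end{definition}

\begin{theorem}\label{th:borel}
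A set $A\subseteq[0,1]^n$ is defined by a continuous EMALP if and only if it is analytic, and it is faithfully defined by one if and only if it is Borel. In both cases, the program can be a MANLP with Lipschitz bodies and two auxiliary symbols, which are its only negated symbols. With a third auxiliary symbol, it can also be separated.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:nec}, $\SM(\P)$ is Borel. Its projections are analytic, and the injective ones are Borel by the Lusin--Souslin theorem~\cite[Theorem~15.1]{Kec}.

Conversely, every analytic set is a continuous image of a closed subset of $\N^\N$, and every Borel set is an injective continuous image of such a subset~\cite[Theorem~13.7 and Section~14.A]{Kec}. Since $\N^\N$ is homeomorphic to the irrationals of $C=[1/2,1]$, there are a $G_\delta$ set $G\subseteq C$ and a continuous surjection $f\colon G\to A$, which can be taken bijective if $A$ is Borel. Let $\lambda\colon C\to[0,1]$ be lsc with $\lambda^{-1}(1)=G$, and put
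\[v_0(t)=\lambda(t)t,\qquad v_i(t)=\sup_{\eta>0}\,\inf\{f_i(s)\mid s\in G,\ |s-t|<\eta\}\]
for $i\in\{1,\dots,n\}$. These mappings are lsc on $C$, and $v_i=f_i$ on $G$ for $i\ge1$. By Lemma~\ref{lem:env}, the mappings
\[\rho_i(a,b)=\inf\{v_i(t)\mid t\in C,\ t\le a,\ 1-t\le b\}\qquad i\in\{0,\dots,n\}\]
are order-reversing and lsc. Consider the rules
\[\langle b\otG\neg a;1\rangle\qquad\langle a\otG @_{\rho_0}[a;a,b];1\rangle\qquad\langle p_i\otG @_{\rho_i}[p_i;a,b];1\rangle\]
The stable models are the solutions of $b=1-a$, $a=\rho_0(a,b)$ and $y_i=\rho_i(a,b)$. If $a<1/2$, then $\rho_0(a,1-a)=1\ne a$. If $a\in C$, then $\rho_i(a,1-a)=v_i(a)$, and $v_0(a)=a$ holds exactly when $a\in G$. Hence, the stable models are the points $(f(t),t,1-t)$ with $t\in G$.

To obtain a separated program, replace the rule for $a$ by $\langle z\otG @_{\rho_0}[z;a,b];1\rangle$ and $\langle a\otG z;1\rangle$.\qed
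\end{proof}

\begin{corollary}
Let $\P$ be an EMALP on $[0,1]$ with arbitrary operators. Then $\SM(\P)$ is faithfully defined by a continuous MANLP if and only if it is Borel.
\end{corollary}

For instance, the sets $S_2$ and $S_4$ of Example~\ref{ex:sets} are faithfully defined by continuous MANLPs. The number two in Theorem~\ref{th:borel} is optimal in both senses.

\begin{proposition}
An EMALP on $[0,1]$ in which at most one symbol occurs in order-reversing arguments has at most one stable model. Moreover, some Borel set $A\subseteq[0,1]$ is not defined by any continuous EMALP with fewer than two auxiliary symbols.
\end{proposition}
\begin{proof}
In the first case, $R_\P$ is an order-reversing mapping of one real variable. Its range is a chain, which contains the antichain $\SM(\P)$.

For the second statement, choose a Cantor set in each open rational subinterval of $[0,1]$, and let $A$ be their union. Then $A$ is Borel, meagre and uncountable in every open interval. It is not an antichain, so an auxiliary symbol is needed. Suppose that $A$ is the first projection of a $G_\delta$ antichain $S\subseteq[0,1]^2$.

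Every vertical fibre $\overline S_t$ of $\overline S$ is non-empty, because $A$ is dense. If $t<t'$, then $\max\overline S_{t'}\le\min\overline S_t$, since otherwise $S$ would contain two different comparable points. Hence, all but countably many fibres are singletons. The first projection of $\overline S\setminus S$ is therefore a countable union of compact sets which contains $[0,1]\setminus A$ and meets $A$ in a countable set. It has empty interior, so it is meagre. Then $[0,1]$ is meagre, which is a contradiction.\qed
\end{proof}

\section{On the existence of stable models}\label{sec:exist}

In this section $K=[0,1]$. Brouwer's theorem does provide a stable model of a constraint-free program when $R_\P$ is continuous. For instance, this holds for continuous programs with no recursion through order-preserving arguments, since $R_\P$ is then a finite composition of continuous mappings. The next result gives the exact scope of this argument. Its proof adapts to order-reversing mappings the construction of Robbins~\cite{Rob} for prescribed sets of fix-points.

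\begin{theorem}\label{th:compact}
For $n\ge1$ and $S\subseteq[0,1]^n$, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $S=\SM(\P)$ for a constraint-free EMALP $\P$ such that $R_\P$ is continuous.
\item[(2)] $S=\SM(\P)$ for a continuous constraint-free EMALP $\P$ whose bodies have only order-reversing arguments.
\item[(3)] $S$ is a non-empty compact antichain.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Brouwer's theorem. Assume (3) and fix $e\in S$. The mapping $g(y)=y+\operatorname{dist}(y,S)(e-y)$ sends the cube into itself, has a Lipschitz constant $L$, and has $S$ as its set of fix-points.

Nachbin's extension theorem~\cite{Nac} states that a continuous order-preserving real function on a closed subset of a compact ordered space has a continuous order-preserving extension to the whole space. Since $S$ is an antichain, $s\mapsto-L\sum_js_j$ is order-preserving on $S$. Let $\theta$ be such an extension, and put $\Phi(y)=\theta(y)+L\sum_jy_j$. Then $\Phi$ vanishes on $S$, and $\Phi(y')-\Phi(y)\ge L\|y'-y\|$ whenever $y\le y'$. Hence, the mappings $R_i=(g_i-\Phi)^\#$ are continuous and order-reversing. We take them as the bodies of rules with heads $p_i$ and weight $1$. Every point of $S$ is then stable.

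Conversely, let $R(y)=y$. Suppose that $\Phi(y)>0$. For each $i$, either $y_i=0$ or $g_i(y)>y_i$, and in both cases $y_i\le e_i$. Thus, $\Phi(y)\le\Phi(e)=0$, which is a contradiction. Symmetrically, $\Phi(y)<0$ implies $e\le y$ and is impossible. Therefore, $\Phi(y)=0$ and $g(y)=y$, that is, $y\in S$.\qed
\end{proof}

Consequently, the strategy of removing the constraints of $\P$ on the same symbols and then applying Brouwer's theorem to the resulting operator can succeed exactly when $\SM(\P)$ is non-empty and closed.

One may still hope for a checkable condition that characterizes existence. We show that there is none. An aggregator is \emph{computable} if an algorithm evaluates it at rational points to any required precision. We use the classical fact that there is a computable sequence of trees $T_e\subseteq\N^{<\N}$ such that $\{e\mid T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete~\cite[Chapter~16]{Rog}. The idea of encoding branches as stable models comes from~\cite{MNR}, where programs have infinitely many ground rules.

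\begin{theorem}\label{th:sigma}
There is a computable Lipschitz extended aggregator $@[z;a,b]$ on $[0,1]$ for which the following problem is $\Sigma^1_1$-complete. Given rationals $0<\alpha<\beta<1$, decide whether the separated MANLP
\[\langle z\otG @[z;a,b];1\rangle\qquad\langle a\otG z;\beta\rangle\qquad\langle b\otG\neg a;1-\alpha\rangle\]
has a stable model.
\end{theorem}
\begin{proof}
Assign to each finite sequence $s$ of natural numbers an open interval $I_s=(\alpha_s,\beta_s)$ of length $\ell_s$, by means of $I_\varnothing=(0,1)$ and
\[I_{sk}=(\alpha_s+4^{-k-1}\ell_s,\ \alpha_s+2\cdot4^{-k-1}\ell_s)\qquad k\in\N\]
The closures of the intervals $I_{sk}$ are pairwise disjoint and contained in $I_s$, and $\ell_s\le4^{-|s|}$. Let $T=\{es\mid e\in\N,\ s\in T_e\}$. We apply Lemma~\ref{lem:compress} to a computable enumeration of the following pairs $(r,h)$:
\[\big(1,\ (1-a-b)^+\big)\qquad\text{and}\qquad\big(\alpha_s,\ (\min\{\beta_s-a,\ 1-\alpha_s-b\})^+\big),\quad s\in T\]
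The resulting aggregator is computable, since the tail of its series after $k$ terms is at most $2^{-k}$. The least $z$ with $@[z;a,b]\le z$ is the supremum $\rho(a,b)$ of the numbers $r$ whose mapping $h$ is positive at $(a,b)$. In particular, $\rho(a,b)=1$ if $a+b<1$, and
\[\rho(a,1-a)=\sup\{\alpha_s\mid s\in T,\ a\in I_s\}\le a\]
where $\sup\varnothing=0$. The stable models of the program are the solutions of
\begin{equation}\label{eq:three}
z=\rho(a,b),\qquad a=\min\{\beta,z\},\qquad b=\min\{1-\alpha,1-a\}
\end{equation}
These are arithmetical conditions on three real numbers, so the problem belongs to $\Sigma^1_1$.

Given $e\in\N$, take $(\alpha,\beta)=(\alpha_e,\beta_e)$ and consider a solution of~\eqref{eq:three}. If $a<\alpha$, then $a+b<1$, whence $z=1$ and $a=\beta$, which is absurd. Thus, $\alpha\le a\le\beta$ and $b=1-a$. Then $z\le a\le\beta$, and so $a=z$. The positive number $a$ is therefore the supremum of the numbers $\alpha_s<a$ with $s\in T$ and $a\in I_s$. Hence, there are infinitely many such sequences $s$. They begin with $e$ and are pairwise comparable, so they determine an infinite branch of $T_e$.

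Conversely, given an infinite branch of $T_e$, the intervals $I_{es}$ along it have exactly one common point $a$, which is the limit of their left endpoints. Then $(z,a,b)=(a,a,1-a)$ solves~\eqref{eq:three}. Hence, the program has a stable model if and only if $T_e$ has an infinite branch.\qed
\end{proof}

In particular, no arithmetical condition on $\alpha$ and $\beta$ is necessary and sufficient for the existence of a stable model. Notice that all these programs satisfy the hypotheses of the existence theorems in~\cite{CLM18,CLM20}.

\section{Conclusions and future work}\label{sec:concl}

On a non-trivial compact convex sublattice of $\R^d$, the sets of stable models of continuous EMALPs have been shown to be exactly the firm $G_\delta$ antichains. On the unit interval, \L ukasiewicz programs yield exactly the firm rational semilinear antichains, and two auxiliary symbols suffice to define every Borel set faithfully. Constraints add no expressive power in any of these cases. The reason is that recursion through continuous aggregators already produces sharp thresholds, and the same fact prevents continuity from ensuring the existence of stable models.

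Several questions remain open:
\begin{itemize}
\item Theorems~\ref{th:main} and~\ref{th:luk} use bodies in which a symbol has both signs. We have not characterized the stable models of separated programs without any additional symbol.
\item We do not know whether adding the product t-norm and its dual t-conorm to \L ukasiewicz programs yields every firm antichain that is semialgebraic over $\Q$.
\item The least size of the \L ukasiewicz translation in Corollary~\ref{cor:free} is still to be determined.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AP} M.~Alviano, R.~Pe\~naloza, Fuzzy answer set computation via satisfiability modulo theories, Theory and Practice of Logic Programming 15 (2015). arXiv:1507.03920.

\bibitem{BSVD} M.~Blondeel, S.~Schockaert, D.~Vermeir, M.~De~Cock, Complexity of fuzzy answer set programming under \L ukasiewicz semantics, International Journal of Approximate Reasoning 55 (2014) 1971--2003.

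\bibitem{CDM} R.~Cignoli, I.~D'Ottaviano, D.~Mundici, Algebraic Foundations of Many-Valued Reasoning, Kluwer, 2000.

\bibitem{CLM18} M.~E.~Cornejo, D.~Lobo, J.~Medina, Syntax and semantics of multi-adjoint normal logic programming, Fuzzy Sets and Systems 345 (2018) 41--62.

\bibitem{CLM20} M.~E.~Cornejo, D.~Lobo, J.~Medina, Extended multi-adjoint logic programming, Fuzzy Sets and Systems 388 (2020) 124--145; arXiv version, October 2024.

\bibitem{Ferry} A.~P.~Ferry, A topological characterization of the stable and minimal model classes of propositional logic programs, Annals of Mathematics and Artificial Intelligence 15 (1995).

\bibitem{JSVD} J.~Janssen, S.~Schockaert, D.~Vermeir, M.~De~Cock, A core language for fuzzy answer set programming, International Journal of Approximate Reasoning 53 (2012) 660--692.

\bibitem{Kec} A.~S.~Kechris, Classical Descriptive Set Theory, Springer, 1995.

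\bibitem{KHS} P.~Kettmann, J.~Heyninck, H.~Strass, Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics, arXiv:2507.11961, 2025.

\bibitem{KSHS} P.~Kettmann, H.~Strass, J.~Heyninck, J.~Spaans, Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory, arXiv:2605.05286, 2026.

\bibitem{MO} N.~Madrid, M.~Ojeda-Aciego, On the existence and unicity of stable models in normal residuated logic programs, International Journal of Computer Mathematics 89 (2012) 310--324.

\bibitem{MNR} V.~W.~Marek, A.~Nerode, J.~B.~Remmel, The stable models of a predicate logic program, Journal of Logic Programming 21 (1994).

\bibitem{MR} V.~W.~Marek, J.~B.~Remmel, On the continuity of Gelfond--Lifschitz operator and other applications of proof-theory in ASP, ICLP 2008. See also arXiv:0905.0197.

\bibitem{MTT} V.~W.~Marek, J.~Treur, M.~Truszczy\'nski, Representation theory for default logic, Annals of Mathematics and Artificial Intelligence 21 (1997).

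\bibitem{MOV} J.~Medina, M.~Ojeda-Aciego, P.~Vojt\'a\v{s}, Multi-adjoint logic programming with continuous semantics, LPNMR 2001, LNAI 2173, 351--364.

\bibitem{Nac} L.~Nachbin, Topology and Order, Van Nostrand, 1965.

\bibitem{Rob} H.~Robbins, Some complements to Brouwer's fixed point theorem, Israel Journal of Mathematics 5 (1967) 225--226.

\bibitem{Rog} H.~Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

\bibitem{Sch} A.~Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

\end{thebibliography}
\end{document}
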